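# A DUAL PROOF THAT THE PRIMAL–DUAL ALGORITHM TERMINATES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig, Ford, and Fulkerson showed that their primal–dual algorithm, with degeneracy resolved by a fixed perturbation, settles every linear program in finitely many steps. This note proves their theorem from one observation: two consecutive moves of the dual solution could have been made as a single move. The proof follows no pivots and compares no primal solutions. It applies to any finite method of solving the restricted problems that breaks ties according to the fixed perturbation.

## CONTENTS

1. Introduction
2. The Primal and Dual Problems
3. The Restricted Problem
4. The Algorithm
5. Numerical Examples

References

## 1. INTRODUCTION

The algorithm of Dantzig, Ford, and Fulkerson [5] proceeds in cycles. Each cycle solves a restricted problem and uses its multipliers as a direction in which to move a feasible dual solution. Their main result, Theorem 3 of [5], says that when degeneracy is removed by perturbation, the process ends with an optimum or with a demonstration of infeasibility or unboundedness.

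Their proof, like the textbook proofs [1, 9], joins successive cycles through the simplex method. The old primal solution is shown to survive into the new restricted problem. The column that stopped the dual move is shown to be eligible for a pivot, and that pivot is shown to lower the infeasibility. One then counts bases or, as in [1], sets of admissible columns.

That argument is already short, but the three steps before the count can be replaced by one. The average direction of two consecutive dual moves was available at the first of them. It differs from the direction chosen there, since it can be followed farther, and so it is worse. Hence the second direction is worse than the first. Only convexity and the uniqueness of the best direction are involved.

The device of adding two consecutive steps is borrowed. De Loera, Hemmecke, and Lee [7, Lemma 5] and Borgwardt and Viss [3, Lemmas 2–4], continuing work of Edmonds and Karp and of Bland, show that steepness is weakly monotone in circuit augmentation, and then treat ties by an analysis of sign patterns. For earlier work on steepest ascent in linear programming, see Grinold [8]. The point added here is that the perturbation already present in [5] makes the monotonicity strict, so that the count of [1] finishes the proof at once.

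As in [5], a routine for solving a single restricted problem is part of the definition of the algorithm. Its finiteness does not imply the theorem. In Section 5 we exhibit a run, without the fixed perturbation, in which every restricted problem is solved in at most three pivots and the algorithm never stops.

## 2. THE PRIMAL AND DUAL PROBLEMS

The data are arbitrary real numbers, with signs arranged so that $b_1,\dots,b_m\ge 0$. The primal and its dual are

$$\text{minimize } z=\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j=b_i\ \ (i=1,\dots,m),\quad x_j\ge0, \tag{1}$$

$$\text{maximize } \sum_{i=1}^m \pi_ib_i\quad\text{subject to}\quad \sum_{i=1}^m \pi_ia_{ij}\le c_j\ \ (j=1,\dots,n). \tag{2}$$

Multiplying the constraints of (2) by the $x_j$ and adding shows that no feasible value of (2) exceeds a feasible value of (1). Feasible solutions of equal value are therefore both optimal.

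Following Beale [2] and [5], adjoin to (1) a variable $x_0\ge0$ of cost $c_0=0$ and a zeroth equation
$$x_0+x_1+\dots+x_n=M.$$
*A relation involving $M$ is always understood to hold for all sufficiently large $M$.* Let $A$ be the enlarged matrix, with columns $A_0,\dots,A_n$, and put $b=(M,b_1,\dots,b_m)^T$ and $c=(c_0,\dots,c_n)$. A real row vector $\pi=(\pi_0,\dots,\pi_m)$ will be called *feasible* if

$$\pi A\le c. \tag{3}$$

The zeroth of these inequalities reads $\pi_0\le0$. One feasible vector is $(\min_{0\le j\le n} c_j,0,\dots,0)$.

## 3. THE RESTRICTED PROBLEM

For feasible $\pi$, let $J=\{j:\pi A_j=c_j\}$. The restricted problem is

$$\text{minimize } w=\sum_{i=0}^m\varepsilon_i\quad\text{subject to}\quad Ax+\varepsilon=b,\quad x,\varepsilon\ge0,\quad x_j=0\ \ (j\notin J). \tag{4}$$

Its dual is to maximize $\tau b$ over

$$D(J)=\{\tau\in\mathbb R^{m+1}:\ \tau_i\le1\text{ for all } i,\quad \tau A_j\le0\text{ for } j\in J\}. \tag{5}$$

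To *solve* the restricted problem is to produce $x,\varepsilon$ satisfying the constraints of (4), together with multipliers $\sigma\in D(J)$ such that $w=\sigma b$. Here $x$ and $\varepsilon$ may depend on $M$, while $\pi$ and $\sigma$ do not. Thus $w$ is a nonnegative affine function of large $M$, and either $w=0$ or $w>0$.

We first verify the usual stopping tests.

**Theorem 1.** *Let $\pi$ be feasible, and let $x,\varepsilon,\sigma$ solve its restricted problem.*

*(I) If $w>0$ and $\sigma A\le0$, then (1) is infeasible.*

*(IIa) If $w=0$ and $\pi_0=0$, then $(x_1,\dots,x_n)$ is optimal in (1) and $(\pi_1,\dots,\pi_m)$ is optimal in (2).*

*(IIb) If $w=0$ and $\pi_0<0$, then (1) is feasible and $z$ is unbounded below.*

**Proof.** A feasible solution of (1) would extend to a vector $u\ge0$ with $Au=b$. In case (I) this would give $0<w=\sigma Au\le0$.

If $w=0$, then $Ax=b$, so $(x_1,\dots,x_n)$ is feasible in (1). Since $x$ vanishes outside $J$,
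$$z=cx=\pi Ax=\pi_0M+\sum_{i=1}^m\pi_ib_i .$$
When $\pi_0<0$, this tends to $-\infty$ as $M$ grows. When $\pi_0=0$, the vector $(\pi_1,\dots,\pi_m)$ is feasible in (2) and has value $z$. ∎

## 4. THE ALGORITHM

Fix for the whole computation a perturbation $\tilde b$ of $b$, allowing $\tilde b=b$ when none is needed. Start from any feasible $\pi$ and repeat the following cycle.

*Step 1.* Solve the restricted problem, with ties among the multipliers decided by $\tilde b$. That is,

$$\tau\tilde b<\sigma\tilde b\qquad\text{for every }\tau\in D(J)\text{ other than }\sigma. \tag{6}$$

If $w=0$, stop. (This test uses the unperturbed $b$.)

*Step 2.* Let $\theta=\sup\{t\ge0:\ \pi+t\sigma\text{ is feasible}\}$. If $\theta=\infty$, stop. Otherwise replace $\pi$ by the feasible vector $\pi+\theta\sigma$.

A small move in any direction of $D(J)$ preserves (3), because the inequalities outside $J$ are strict. Hence $\theta>0$. Also, $\theta=\infty$ exactly when $\sigma A\le0$.

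Every run covered by the theorem of [5] is of this kind. There each restricted problem ends with a nonsingular basis matrix $B$, made of columns $A_j$ ($j\in J$) and unit columns, and the small perturbation ensures that $B^{-1}\tilde b>0$ and $B^{-1}b\ge0$. The multipliers $\sigma\in D(J)$ satisfy with equality the constraints of (5) that belong to $B$. So the basic solution $B^{-1}b$ has $w=\sigma b$. For any other $\tau\in D(J)$, the row $(\sigma-\tau)B$ is nonnegative and nonzero, and multiplying it by $B^{-1}\tilde b$ gives (6).

We come to the main step.

**Theorem 2.** *If $\sigma$ and $\sigma'$ are the multipliers of two consecutive cycles, chosen by rule (6), then $\sigma'\tilde b<\sigma\tilde b$.*

**Proof.** Let $\pi,J,\theta$ belong to the first cycle. For small $t>0$ the point

$$\pi+\theta\sigma+t\sigma'=\pi+(\theta+t)\tau,\qquad\text{where}\quad \tau=\frac{\theta\sigma+t\sigma'}{\theta+t}, \tag{7}$$

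is feasible. Hence $\tau A_j\le0$ for $j\in J$. Being an average of $\sigma$ and $\sigma'$, the vector $\tau$ has no component above 1, so $\tau\in D(J)$. Moreover $\tau\ne\sigma$, since $\theta$ was the longest feasible step along $\sigma$. By (6), $\tau\tilde b<\sigma\tilde b$, and this is the same as $\sigma'\tilde b<\sigma\tilde b$. ∎

**Theorem 3** (Dantzig, Ford, and Fulkerson). *From any feasible $\pi$, the algorithm with a fixed perturbation, or more generally with rule (6), stops after finitely many cycles, in fact at most $2^{n+1}$. At the last cycle one of the following holds.*

*(I) $w>0$ and $\theta=\infty$, and (1) is infeasible.*

*(IIa) $w=0$ and $\pi_0=0$, and $(x_1,\dots,x_n)$, $(\pi_1,\dots,\pi_m)$ are optimal in (1), (2).*

*(IIb) $w=0$ and $\pi_0<0$, and $z$ is unbounded below in (1).*

**Proof.** By (6), the set $J$ determines $\sigma$. By Theorem 2, no $\sigma$ occurs twice. Therefore no subset $J$ of $\{0,\dots,n\}$ occurs twice, and the algorithm stops within $2^{n+1}$ cycles. Theorem 1 gives the conclusions. ∎

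**Remark.** Rule (6) places no restriction on the data. One may always use the standard perturbation [4, 6], in the form

$$\tilde b_0=M,\qquad \tilde b_i=b_i+M^{-i}\quad(i=1,\dots,m). \tag{8}$$

For a nonzero real row $r$, the expression $r\tilde b=r_0M+\sum_{i\ge1}r_ib_i+\sum_{i\ge1}r_iM^{-i}$ is nonzero, and if it is positive then $rb\ge0$. Taking for $r$ the rows of $B^{-1}$, we see that every basis feasible for $\tilde b$ satisfies $B^{-1}\tilde b>0$ and $B^{-1}b\ge0$. Step 1 can then be carried out by the routine prescribed in [5]. On a single perturbed program with objective bounded below, the simplex method leads from a feasible basis (here the unit matrix will serve) to a feasible basis with dual feasible multipliers in finitely many pivots [6].

With (8), rule (6) simply selects the member of $D(J)$ for which

$$\Big(\tau_0,\ \sum_{i=1}^m\tau_ib_i,\ \tau_1,\dots,\tau_m\Big) \tag{9}$$

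is lexicographically greatest. Any finite routine that solves (4) with these multipliers will do equally well, whether or not it uses bases or retains anything from the preceding cycle.

## 5. NUMERICAL EXAMPLES

The examples are not needed for the proof. Both concern the problem of minimizing $z=18x_2$ in nonnegative variables subject to

$$\begin{aligned}
-2x_1+2x_2+x_4&=0,\\
-2x_2+2x_3+x_4&=0,\\
-2x_3+2x_1+x_4&=0,\\
x_1+x_2+x_3&=1 .
\end{aligned}$$

We start at $\pi=0$. The components $\pi_0$ and $\sigma_0$ are zero in every cycle and are omitted.

**Example 1.** With the perturbation (8), the computation is as in Table 1.

Table 1. THE RUN UNDER RULE (6)

| Cycle | $\pi$ | $J$ | $\sigma$ | $w$ | $\theta$ |
|---|---|---|---|---|---|
| 1 | $(0,0,0,0)$ | $0,1,3,4$ | $(1,-\frac34,-\frac14,1)$ | 1 | 4 |
| 2 | $(4,-3,-1,4)$ | $0,2,3,4$ | $(-\frac12,0,\frac12,1)$ | 1 | 2 |
| 3 | $(3,-3,0,6)$ | $0,1,2,3,4$ | $(0,0,0,0)$ | 0 | |

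It ends in case (IIa), with $x_1=x_2=x_3=\frac13$, $x_4=0$, and $z=6$. The average (7) of the two moves, taken with $t=2$, is $\tau=(\frac12,-\frac12,0,1)$. This direction was available in cycle 1, where it lost to $\sigma$ in the order (9).

**Example 2.** Now discard the perturbation and let ties in the simplex method be broken freely, each cycle starting from the final basis of the one before. For $k=1,2,3$, let $B_k$ be the basis with variables $x_0,x_4,\varepsilon_4,x_k,\varepsilon_k$. In each of these, $x_0=M$, $\varepsilon_4=1$, and all other variables vanish, so $w=1$.

In the first cycle, bringing in $x_0,x_4,x_1$ for $\varepsilon_0,\varepsilon_2,\varepsilon_3$, in that order, leads from the unit basis to $B_1$. Its multipliers are $\sigma=(1,-\frac32,\frac12,1)$, and
$$(\sigma A_1,\sigma A_2,\sigma A_3,\sigma A_4)=(0,6,-3,0).$$
Thus $B_1$ is optimal for $J=\{0,1,3,4\}$, and $\theta=3$. The slacks $c_j-\pi A_j$ for $j=1,2,3$ pass from $(0,18,0)$ to $(0,0,9)$. Those for $j=0,4$ remain zero.

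In the second cycle, $x_2$ may replace $x_1$. This makes $\sigma_2=\frac32$, after which $\varepsilon_2$ may replace $\varepsilon_1$. Both pivot entries are 1, and both departing variables are zero. We have reached $B_2$, and the situation is that of the first cycle with the indices $1,2,3$ advanced cyclically and the slacks halved.

The pattern can therefore continue forever, with $\theta=3,\frac32,\frac34,\dots$ and $w=1$ throughout. Some provision for ties, such as the fixed perturbation assumed in [5] and here, is indispensable.
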